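# LOCAL QUINTIC CONVERGENCE AND EXACT ORDER OF A GENERALISED RAYLEIGH QUOTIENT ITERATION FOR THE EIGENVECTORS OF REAL SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nikpour, Hüper and Manton proposed an algorithm that refines all eigenvectors of a real symmetric matrix at once, and showed that it converges locally cubically if the eigenvalues are simple. We prove that the same algorithm converges locally with order *five*, for eigenvalues of *any* multiplicity. The radius of convergence is explicit. For a simple spectrum and an orthogonal initial matrix, it is enough that every column has a residual of at most $1/250$ of the smallest eigenvalue gap, whatever the dimension and norm of the matrix.

We also determine the asymptotic order. Suppose that there are $p\ge2$ distinct eigenvalues and that columns belonging to equal eigenvalues are adjacent. Then the R-order is at least $3+2\mu>5$, where $\mu$ is the positive root of $\mu^p=2\mu+3$. Equality holds for almost every initial matrix near a solution.

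## 1. INTRODUCTION

The Rayleigh Quotient Iteration (RQI) refines one eigenvector of a symmetric matrix $A$ with cubic order [2]. In tracking problems all eigenvectors have to be refined together. For this purpose Nikpour, Hüper and Manton [1] apply an RQI step to each column of a matrix in turn, and after each step project the remaining columns onto the orthogonal complement of the new one. Their Theorem 2.1 states that this process is locally cubic when the eigenvalues are simple and the initial matrix is orthogonal. The argument, which follows the calculus approach of [3], gives no radius of convergence.

The Graßmann versions of the RQI for invariant subspaces are also cubic [4, 5]. The refinement method of Ogita and Aishima [6] is quadratic and admits multiple eigenvalues, see also [7]. The sufficient condition for its convergence recorded in [8, Theorem 1] involves both the dimension and the ratio of the norm of $A$ to the eigenvalue gap. For the singular value decomposition, Armentano and Yakoubsohn [9] reach any order by spending more matrix products on each iteration.

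In this work we show that the algorithm of [1] is faster than cubic with no additional computation. Its projections do more than keep the columns apart. The error that couples columns $i$ and $j$ is passed back and forth between them, so it is reduced by the RQI steps on *both* columns. Each step contributes a factor of second order, and an error $\varepsilon$ becomes $O(\varepsilon^5)$. Theorem 2.1 proves this with absolute constants, for all multiplicities, and without assuming an orthogonal initial matrix. Over many sweeps the columns acquire different accuracies and the order rises further. Theorem 2.2 finds its exact value when equal eigenvalues are listed consecutively.

A related gain from using updates immediately is classical in polynomial root finding. Alefeld and Herzberger [10] bound the R-order of the single-step form of a cubic method from below by $2+s$, where $s^n=s+2$. Two of our tools are also borrowed. The triangular description of a product of projections is familiar from the analysis of the modified Gram–Schmidt process [11], and our error norm is a block version of the weighted norms used for matrices with off-diagonal decay [12].

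*Notation*: The matrix $A=A^\top\in\mathbb R^{n\times n}$ has $p\ge2$ distinct eigenvalues, and $\gamma$ is the least distance between two of them. The matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ lists the eigenvalues with multiplicity, in any order. The index sets $J_1,\dots,J_p$ of equal eigenvalues divide a matrix $M$ into blocks $M_{[ab]}$. We write $M^\square$ for the block diagonal part and put $M^\circ=M-M^\square$. The strictly upper and lower triangular parts, taken entrywise, are $\operatorname{up}M$ and $\operatorname{low}M$. A matrix $X$ has columns $x_j$ and entries $x_{ij}$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. Finally, $\mathcal S$ is the set of $n\times n$ matrices with unit columns, and $\mathcal V$ is the set of orthogonal $V$ with $AV=V\Lambda$.

## 2. ALGORITHM AND CONVERGENCE

For a unit vector $x$ put $\rho=x^\top Ax$. If $\rho$ is not an eigenvalue, let $r(x)$ be the unit vector along $(A-\rho I)^{-1}x$, with a sign such that $x^\top r(x)\ge0$. If $\rho$ is an eigenvalue, let $r(x)$ be the normalised projection of $x$ onto its eigenspace. Up to sign, this agrees with the maps $r$ and $\widehat r$ of [1] wherever those are defined. The following is Algorithm 2.1 of [1], in the form given by equations (4)–(7) there.

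**Algorithm 2.1**

1. *Choose $X_0\in\mathcal S$ and let $k=0$.*
2. *Put $X=X_k$. For $i=1,\dots,n$ do:*
   - *(a) Replace $x_i$ by $y_i=r(x_i)$.*
   - *(b) For every $j\ne i$, replace $x_j$ by the unit vector along $(I-y_iy_i^\top)x_j$.*
3. *Put $X_{k+1}=X$, increase $k$ and return to 2.*

We call the map $\sigma:X_k\mapsto X_{k+1}$ a *sweep*. To measure its progress, put $w_{ij}=\max\{1,|\lambda_i-\lambda_j|/\gamma\}$ and

$$\|M\|_w^2=\max_a\ \max\Big\{\sum_{j\in J_a}\sum_{i=1}^n w_{ij}^2m_{ij}^2,\ \sum_{i\in J_a}\sum_{j=1}^n w_{ij}^2m_{ij}^2\Big\},\qquad \delta(X)=\min_{V\in\mathcal V}\|V^\top X-I\|_w. \tag{1}$$

For a minimising $V$, both $\|x_j-v_j\|$ and $\|Ax_j-\lambda_jx_j\|/\gamma$ are at most $\delta(X)$ for every $j$. The algorithm is invariant under scaling of $A$ and orthogonal changes of basis, so in all proofs we take $A=\Lambda$ and $\gamma=1$. Then $\mathcal V$ consists of the block diagonal orthogonal matrices.

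### 2.1. Quintic convergence

**Lemma 2.1** *Let $\kappa=4.2$.*

*(a) The norm $\|\cdot\|_w$ is invariant under transposition and monotone in the moduli of the entries. If $M$ and $N$ have disjoint supports, then $\|M+N\|_w^2\le\|M\|_w^2+\|N\|_w^2$.*

*(b) If $S$ is block diagonal, then $\|SM\|_w$ and $\|MS\|_w$ are at most $\|S\|_2\|M\|_w$.*

*(c) $\|MN\|_w\le\kappa\|M\|_w\|N\|_w$.*

*(d) If $A=\Lambda$, then $\|X^\circ\|_w\le\delta(X)\le\|X^\circ\|_w+\|X^{\square\top}X^\square-I\|_w$.*

PROOF. Part (a) is immediate. Part (b) holds because the weights have a constant value $w_{[ab]}$ on each block.

For (c), the separation of the eigenvalues gives $\sum_b w_{[ab]}^{-2}\le1+\pi^2/3<2.1^2$. By Cauchy–Schwarz, all row and column sums of the $p\times p$ matrix $(\|M_{[ab]}\|)$ are at most $2.1\|M\|_w$. Hence so is its spectral norm. The same holds for $N$. Since $w_{[ab]}\le w_{[ac]}+w_{[cb]}$,

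$$w_{[ab]}\|(MN)_{[ab]}\|\le\sum_c w_{[ac]}\|M_{[ac]}\|\,\|N_{[cb]}\|+\sum_c\|M_{[ac]}\|\,w_{[cb]}\|N_{[cb]}\|.$$

Fix $b$ and take the Euclidean norm over $a$. Each of the two sums contributes at most $2.1\|M\|_w\|N\|_w$. Block rows are treated by transposition.

The first inequality in (d) follows from (a) and (b). For the second, take a blockwise polar decomposition $X^\square=VS$ and use $|s-1|\le|s^2-1|$ for $s\ge0$. □

The next lemma writes the projections of a sweep in matrix form.

**Lemma 2.2** *Let $X,Y\in\mathcal S$, $\Pi_i=I-y_iy_i^\top$ and $L=\operatorname{low}(Y^\top Y)$. Define $U$ and $Z$ by*

$$u_j=\Pi_{j-1}\cdots\Pi_1x_j,\qquad z_j=\Pi_n\cdots\Pi_{j+1}y_j.$$

*Then there are a strictly upper triangular $C$ and a strictly lower triangular $B$ such that*

$$U=X-YC,\qquad C=\operatorname{up}(Y^\top X-LC),\qquad \operatorname{up}(Y^\top U)=-L^\top C, \tag{2}$$

$$Z=Y(I-B),\quad B=L-LB,\quad Y^\top Z=I+L^\top-L^\top B,\quad Z^\top Z=I-B^\top B. \tag{3}$$

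PROOF. Put $c_{ij}=y_i^\top\Pi_{i-1}\cdots\Pi_1x_j$ for $i<j$, and $b_{ij}=y_i^\top\Pi_{i-1}\cdots\Pi_{j+1}y_j$ for $i>j$. Expanding the projections one at a time gives the first two identities in each line. In particular $(I+L)(I-B)=I$ and $L(I-B)=B$. The others follow from

$$Y^\top Y=I+L+L^\top=(I+L)^\top(I+L)-L^\top L.\qquad\square$$

In a sweep we have $y_j=r(u_j/\|u_j\|)$, and $\sigma(X)$ is $Z$ with normalised columns. The sweep is well defined as soon as all $y_j$ are defined and all $u_j,z_j$ are nonzero.

**Theorem 2.1** *Let the eigenvalues of $A$ have arbitrary multiplicities. If $X\in\mathcal S$ and $\delta(X)\le1/200$, then $\sigma(X)$ is well defined and*

$$\delta(\sigma(X))\le100\,\delta(X)^5. \tag{4}$$

*If $\delta(X_0)\le1/200$, then $X_k$ converges to a matrix in $\mathcal V$, and each column of $X_k$ is within $5\delta(X_k)$ of its limit.*

PROOF. Choose the eigenbasis so that $X=I+E$ with $\|E\|_w=\varepsilon=\delta(X)$. We use Lemma 2.1 throughout, together with $\kappa\varepsilon\le0.021$.

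*Step 1: the RQI steps.* Suppose that a matrix $U$ satisfies

$$\|U-I\|_w\le2\varepsilon,\qquad\|\operatorname{low}U\|_w\le1.2\varepsilon. \tag{5}$$

Let $y_j=r(u_j/\|u_j\|)$, and let $\lambda_j+\eta_j$ be the Rayleigh quotient of $u_j$. Since $u_{jj}\ge0.99$ and $\sum_i|\lambda_i-\lambda_j|u_{ij}^2\le4\varepsilon^2$, we have $|\eta_j|\le4\varepsilon^2/0.99^2$. Multiplying $(\Lambda-(\lambda_j+\eta_j)I)^{-1}u_j$ by $-\eta_j$ gives

$$y_{ij}=\alpha_ju_{ij}\quad(\lambda_i=\lambda_j),\qquad y_{ij}=\frac{-\alpha_j\eta_j}{\lambda_i-\lambda_j-\eta_j}\,u_{ij}\quad(\lambda_i\ne\lambda_j), \tag{6}$$

with a normalising factor $0<\alpha_j\le1/0.99$. This formula also covers $\eta_j=0$. It shows that $r$ is real analytic near the unit eigenvectors. The multiplier in the second case has modulus at most $4.2\varepsilon^2$, and depends on $i$ only through $\lambda_i$.

Write $Y=I+F$. By (6), the part of $F$ off the main diagonal has norm $f\le2\varepsilon/0.99$. The main diagonal has norm at most $f^2$, because $|f_{jj}|\le1-y_{jj}^2=\sum_{i\ne j}f_{ij}^2$. Thus

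$$\|F\|_w\le2.03\varepsilon,\qquad\|\operatorname{low}F\|_w\le1.22\varepsilon,\qquad\|Y^\circ\|_w\le8.4\varepsilon^3. \tag{7}$$

*Step 2: the sweep satisfies (5).* Let $Y\in\mathcal S$ be any matrix satisfying (7), and apply Lemma 2.2. From $L=\operatorname{low}(F+F^\top+F^\top F)$ we get $\|L\|_w\le3.4\varepsilon$. Next,

$$C=\operatorname{up}E+(\operatorname{low}F)^\top+\operatorname{up}(F^\top E-LC).$$

Here $\|F^\top E\|_w\le0.05\varepsilon$ and $\|LC\|_w\le0.072\|C\|_w$. Hence

$$\|C\|_w\le2.5\varepsilon,\qquad\|LC\|_w\le0.18\varepsilon,\qquad\|FC\|_w\le0.11\varepsilon. \tag{8}$$

Now $U-I=E-C-FC$. The part of this matrix on and below the diagonal has norm at most $1.11\varepsilon$. In the part above the diagonal $\operatorname{up}E$ cancels, so its norm is at most $(1.22+0.05+0.18+0.11)\varepsilon\le1.6\varepsilon$. As $1.2^2+1.6^2=2^2$, the matrix $U$ satisfies (5).

We apply this inductively. Suppose that the first $m$ vectors $u_j$ of the sweep, completed by $e_{m+1},\dots,e_n$, form a matrix satisfying (5). This is trivial for $m=0$. By Step 1, $[y_1,\dots,y_m,e_{m+1},\dots,e_n]$ satisfies (7). The matrix $U$ that Lemma 2.2 associates with it satisfies (5), and its first $m+1$ columns are those of the sweep. Monotonicity of the norm gives the hypothesis for $m+1$. Therefore (5)–(8) hold for the matrices of the actual sweep.

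*Step 3: $Y$ is orthogonal to third order.* By (7), both $Y^\square$ and its inverse have spectral norm at most $1.011$. Put $N=Y^{\square\top}Y^\circ$. Then

$$(Y^\top Y)^\circ=N+N^\top+(Y^{\circ\top}Y^\circ)^\circ, \tag{9}$$

so $\|L^\circ\|_w\le17\varepsilon^3$. To estimate $L^\square$, put $D=\operatorname{diag}(\alpha_j)$ and $W=Y-UD$. By (6), $W^\square=0$ and $\|W\|_w\le2.03\varepsilon$. By (2),

$$L^\top=-L^\top CD+\operatorname{up}(Y^\top W). \tag{10}$$

Since $(Y^\top W)^\square=(Y^{\circ\top}W)^\square$, this gives $\|L^\square\|_w\le0.054\|L\|_w+0.36\varepsilon^3$. Adding the bound for $L^\circ$, and then using (2) and (3), we obtain

$$\|L\|_w\le18.4\varepsilon^3,\qquad\|B\|_w\le19\varepsilon^3,\qquad\|\operatorname{up}(Y^\top U)\|_w\le\varepsilon^3. \tag{11}$$

*Step 4: the second reduction.* We have $Y^{\square\top}U^\circ=(Y^\top U)^\circ-(Y^{\circ\top}U)^\circ$. Therefore

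$$\|\operatorname{up}(Y^{\square\top}U^\circ)\|_w\le\varepsilon^3+1.042\cdot8.4\varepsilon^3\le10\varepsilon^3.$$

The multipliers in (6) are constant as $i$ runs through a block. So $N$ arises from $Y^{\square\top}U^\circ$ by entrywise multiplication with these same multipliers, and

$$\|\operatorname{up}N\|_w\le42\varepsilon^5.$$

Now take the part of $Y^\top Z=I+L^\top-L^\top B$ outside the diagonal blocks. Substitute (9) and $Y^{\circ\top}Z=N^\top+Y^{\circ\top}Y^\circ-Y^{\circ\top}YB$. The lower triangle of $N$ cancels, leaving

$$Y^{\square\top}Z^\circ=\operatorname{up}N-(\operatorname{up}N)^\top+G, \tag{12}$$

where

$$G=\big(\operatorname{up}(Y^{\circ\top}Y^\circ)-Y^{\circ\top}Y^\circ-L^\top B+Y^{\circ\top}YB\big)^\circ.$$

By (7) and (11),

$$\|G\|_w\le\kappa\,(8.4^2+19^2+1.05\cdot8.4\cdot19)\,\varepsilon^6\le600\kappa\varepsilon^6\le13\varepsilon^5.$$

Hence $\|Z^\circ\|_w\le1.011(42\sqrt2+13)\varepsilon^5\le74\varepsilon^5$. By (3), $\|Z^\top Z-I\|_w\le7.6\varepsilon^5$ and $1-361\varepsilon^6\le\|z_j\|^2\le1$. Thus $\widetilde X=\sigma(X)$ is well defined, with

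$$\|\widetilde X^\circ\|_w\le75\varepsilon^5,\qquad\|\widetilde X^\top\widetilde X-I\|_w\le8\varepsilon^5.$$

Since $\widetilde X^{\square\top}\widetilde X^\square=(\widetilde X^\top\widetilde X-\widetilde X^{\circ\top}\widetilde X^\circ)^\square$, Lemma 2.1(d) gives $\delta(\widetilde X)\le84\varepsilon^5$. This proves (4).

Finally, (7) and (11) show that a sweep moves each column by at most $4\varepsilon$. Summing these displacements with the help of (4) gives the last assertion. □

For orthogonal initial matrices the hypothesis can be stated in terms of residuals.

**Corollary 2.1** *Let $X_0$ be orthogonal, with columns $x_j$, and suppose that*

$$\tau:=\frac1\gamma\max_a\Big(\sum_{j\in J_a}\|Ax_j-\lambda_jx_j\|^2\Big)^{1/2}\le\frac1{250}.$$

*Then $\delta(X_0)\le1.02\tau$, so Theorem 2.1 applies. For a simple spectrum the condition reads $\|Ax_j-\lambda_jx_j\|\le\gamma/250$ for every $j$.*

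PROOF. Put $X=X_0$ and $R=\Lambda X-X\Lambda$, so that $\|R_{[ab]}\|=w_{[ab]}\|X_{[ab]}\|$ for $a\ne b$. The block columns of $R$ have norm at most $\tau$. Let $t_a$ be the norm of its $a$-th block row. As $X^\top R$ is symmetric, $R^\top=X^\top RX^\top$. Hence

$$t_a\le\tau\sum_b\|X_{[ab]}\|_2\le\tau\Big(1+\frac{\pi}{\sqrt3}\,t_a\Big),$$

and $\|X^\circ\|_w\le\tau/(1-2\tau)$. Orthogonality also gives $\|X_{[aa]}^\top X_{[aa]}-I\|\le\sum_{b\ne a}\|X_{[ba]}\|^2\le\tau^2$. Apply Lemma 2.1(d). □

### 2.2. The exact order

From now on $J_1,\dots,J_p$ are consecutive intervals, as happens when the eigenvalues are sorted. Constants in this subsection may depend on $A$. Let $\mu>1$ be the unique positive root of $\mu^p=2\mu+3$, and put

$$\nu_p=\mu^p=3+2\mu.$$

Thus $\nu_2=9$, $\nu_3\approx6.79$, $\nu_4\approx6.15$ and $\nu_5\approx5.85$, and $\nu_p$ decreases to $5$. The equation for $\mu$ comes from the factor $d_1^3d_2^2$ in the following lemma.

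**Lemma 2.3** *Let $A=\Lambda$. There is a constant $K_0$ with the following property. Suppose that $X\in\mathcal S$, $\delta(X)\le1/200$, $1\ge d_1\ge\dots\ge d_p>0$, and $\|X_{[ab]}\|\le d_ad_b$ for $a\ne b$. Let $X'$ result from the steps $i\in J_1$ of a sweep. Then, for $a,b\ne1$ and $a\ne b$,*

$$\|X'_{[ab]}\|\le K_0d_ad_b,\qquad\|X'_{[1b]}\|,\ \|X'_{[b1]}\|\le K_0d_1^3d_2^2\,d_b.$$

PROOF. A change of basis within the eigenspaces preserves the norms of the blocks, so we may use the proof of Theorem 2.1. In particular, all normalising factors are close to one. Put $h=d_1d_2$, and let $P_a$ select the rows in $J_a$. Let $Y_1,W_1$ consist of the columns of $Y,W$ in $J_1$, and let $L_1,C_1,D_1$ be the leading diagonal blocks of $L,C,D$.

For $j\in J_1$ we have $u_j=x_j-\sum_{i<j}c_{ij}y_i$ with $|c_{ij}|\le1$. Induction on $j$ and (6) give $P_bu_j=O(d_1d_b)$ for $b\ne1$. Hence $\eta_j=O(h^2)$, and

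$$P_bY_1=O(h^2d_1d_b)\qquad(b\ne1). \tag{13}$$

The columns of $X'$ in $J_1$ are combinations of those of $Y_1$ with bounded coefficients. This proves the bound on $X'_{[b1]}$.

The leading block of (10) reads $L_1^\top=-L_1^\top C_1D_1+\operatorname{up}(Y_1^\top W_1)$. Here $P_1W_1=0$, $W_1=O(h)$ and $\|C_1D_1\|_2<1/2$. Therefore $L_1=O(h^2)$.

Now let $x$ be a column of $X$ in $J_b$, with $b\ne1$. Before normalisation it becomes $\tilde x=x-Y_1c$, where $(I+L_1)c=Y_1^\top x$. By (13) and the hypothesis, $c=O(d_1d_b)$. So $P_a\tilde x=O(d_ad_b)$ for $a\ne1,b$. Moreover $Y_1^\top\tilde x=-L_1^\top c$, whence

$$(P_1Y_1)^\top P_1\tilde x=-L_1^\top c-\sum_{a\ne1}(P_aY_1)^\top P_a\tilde x=O(h^2d_1d_b).$$

The square matrix $P_1Y_1$ has a bounded inverse, which gives the bound on $X'_{[1b]}$. □

**Theorem 2.2** *Let equal eigenvalues be adjacent in $\Lambda$.*

*(i) For every $X_0\in\mathcal S$ with $\delta(X_0)\le1/200$ there is $\theta\in(0,1)$ such that $\delta(X_k)\le\theta^{\nu_p^k}$ for all $k$.*

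*(ii) For almost every $X_0$ in a neighbourhood of $\mathcal V$,*

$$\lim_{k\to\infty}\Big(\log\frac1{\delta(X_k)}\Big)^{1/k}=\nu_p.$$

*This holds both for the volume measure on $\mathcal S$ and for Haar measure on the orthogonal group.*

PROOF. Write $\nu=\nu_p$. A *stage* consists of the steps $i\in J_1$, followed by the cyclic relabelling of rows, columns and eigenvalues that moves the first block to the end. Relabelling preserves $\delta$, and $p$ stages make one sweep. Take $K\ge2$ at least as large as the constants $K_0$ of all $p$ labellings.

*Step 1: proof of (i).* For $0<\omega<1$ put $d_a(\omega)=K^{-p-a}\omega^{\mu^{a-1}}$. Since $\mu^p=3+2\mu$,

$$d_a(\omega^\mu)=Kd_{a+1}(\omega)\quad(a<p),\qquad d_p(\omega^\mu)=K^{3p+7}d_1(\omega)^3d_2(\omega)^2.$$

By Lemma 2.3, a stage therefore turns the bounds

$$\|X_{[ab]}\|\le d_a(\omega)d_b(\omega)\qquad(a\ne b) \tag{14}$$

into the same bounds with $\omega^\mu$ in place of $\omega$, provided $\delta(X)\le1/200$.

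Each step of the algorithm is continuous near $\mathcal V$ and fixes its points. So by Theorem 2.1 there is $k_0$ such that $X_{k_0}$ satisfies (14) with $\omega=1/2$, and all later intermediate matrices have $\delta\le1/200$. It follows that $\|X_k^\circ\|=O(2^{-\nu^{k-k_0}})$.

On block diagonal matrices near $\mathcal V$, a sweep is the Gram–Schmidt process within each eigenspace, and its result lies in $\mathcal V$. The matrix $X_k$ is within $O(\|X_k^\circ\|)$ of such a matrix in $\mathcal S$, and $\sigma$ is Lipschitz near $\mathcal V$. Hence $\delta(X_{k+1})=O(\|X_k^\circ\|)$. As all $\delta(X_k)$ are less than one, (i) follows.

*Step 2: an orbit that is no faster.* We construct orthogonal matrices $X_0$, arbitrarily close to $I$, such that

$$\log(1/\delta(X_k))=O(\nu^k). \tag{15}$$

Choose one index from each $J_a$, and let $X_0$ agree with $I$ outside these rows and columns. The other columns never change, and their steps have no effect. We may therefore assume $n=p$.

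Fix $\beta>1$ with $\beta(1+\mu)<1+\mu^2$ and $(\beta-1)\mu^{p-1}<1$. Put $\ell_a(\omega)=K^{p+a}\omega^{\beta\mu^{a-1}}$. For fixed $K$ and $\omega\to0$,

$$d_1d_a=o(\ell_1\ell_2)\quad(a\ge3),\qquad d_1^2d_ad_b=o(\ell_a\ell_b). \tag{16}$$

We claim that, for large $K$ and then small $\omega$, a stage turns the bounds

$$\ell_a\ell_b\le|x_{ab}|\le d_ad_b\qquad(a\ne b) \tag{17}$$

into the same bounds at $\omega^\mu$. For small $\omega$, (17) implies $\delta(X)\le1/200$, so the upper bounds are covered by Step 1.

For the lower bounds, let $X'$ be the matrix after the step $i=1$, before relabelling. By (16), the term $a=2$ dominates $\eta_1=\sum_a(\lambda_a-\lambda_1)x_{a1}^2$. Thus $|\eta_1|\ge\frac12(\ell_1\ell_2)^2$. By (6), $|x'_{b1}|$ is comparable to $|\eta_1x_{b1}|$ for $b\ne1$, with constants depending only on $A$.

For distinct $a,b\ne1$, the projection changes $x_{ab}$ by $O(d_1^2d_ad_b)$. So $|x'_{ab}|\ge\frac12\ell_a\ell_b$. For the first row, orthogonality of $x'_1$ and $x'_b$ gives

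$$x'_{11}x'_{1b}=-x'_{b1}x'_{bb}-\sum_{a\ne1,b}x'_{a1}x'_{ab}.$$

The sum is $O(|\eta_1|d_1^3d_b)$, which is $o(|\eta_1|\ell_1\ell_b)$ by (16). Consequently

$$|x'_{b1}|,\ |x'_{1b}|\ge c_0\,\ell_1^3\ell_2^2\,\ell_b$$

for small $\omega$, where $c_0>0$ depends only on $A$. On the other hand,

$$\ell_a(\omega^\mu)=K^{-1}\ell_{a+1}(\omega)\quad(a<p),\qquad\ell_p(\omega^\mu)=K^{-3p-7}\ell_1(\omega)^3\ell_2(\omega)^2.$$

The claim follows if $K\ge1/c_0$ for all $p$ labellings.

To start the orbit, take $1<\beta'<\beta$ and $g_a=\omega^{\beta'\mu^{a-1}}$. Let $X_0=e^T$, where $T$ is skew-symmetric with $t_{ab}=g_ag_b$ for $a>b$. Since $|(T^m)_{ab}|\le g_ag_b(\sum_cg_c^2)^{m-1}$, the off-diagonal entries of $X_0$ have modulus $g_ag_b(1+o(1))$. So (17) holds for small $\omega$. After $k$ sweeps it holds at $\omega^{\nu^k}$, and Lemma 2.1(d) gives $\delta(X_k)\ge\omega^{\beta(1+\mu)\nu^k}$. This is (15).

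*Step 3: from one orbit to almost all.* We use a standard estimate from potential theory. Let $f$ be holomorphic on the unit polydisc in $\mathbb C^q$ with $|f|\le1$, and let $\zeta\in Q=[-\frac12,\frac12]^q$. Then

$$\int_Q\log\frac1{|f(x)|}\,dx\le c_1^q\log\frac1{|f(\zeta)|} \tag{18}$$

with an absolute constant $c_1$.

To see this for $q=1$, factor $f\not\equiv0$ into a Blaschke product and a zero-free function of modulus at most one. Harnack's inequality handles the latter. A Blaschke factor $b$ with zero $z$ satisfies

$$1-|b(x)|^2=\frac{(1-|z|^2)(1-x^2)}{|1-\bar zx|^2}.$$

Hence $\log(1/|b(\zeta)|)$ is at least a constant times $1-|z|$. The integral of $\log(1/|b|)$ over $Q$ is at most a constant times $1-|z|$: use the same identity for $|z|\ge3/4$, and the integrability of the logarithm otherwise. This proves (18) for $q=1$. The general case follows by treating one variable at a time.

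By compactness it suffices to prove (ii) near each point of $\mathcal V$, and after a change of eigenbasis this point is $I$. Choose real analytic coordinates $(s,t)$ on $\mathcal S$, centred at $I$, in which $\mathcal V$ is $\{t=0\}$. Then $\|t\|$ is comparable to $\delta$. The map $\sigma$ is real analytic and fixes the points of $\mathcal V$, so by (4)

$$\sigma(s,t)=\big(s+O(\|t\|),\ O(\|t\|^5)\big).$$

These estimates express the vanishing of Taylor coefficients, so they remain valid for small complex $(s,t)$. There is consequently a complex neighbourhood $\Omega$ of the origin on which *all* iterates $\sigma^k$ are holomorphic, with $t$-coordinates of modulus at most one.

Let $\varphi$ be a real analytic parametrisation of either $\mathcal S$ or the orthogonal group, with $\varphi(0)=I$. Rescale it so that it extends holomorphically to the unit polydisc with values in $\Omega$. By Step 2 there is $\zeta\in Q$ such that $X_0=\varphi(\zeta)$ satisfies (15). For each $k$, let $f_k$ be a $t$-coordinate of $\sigma^k\circ\varphi$ of largest modulus at $\zeta$. By (15) and (18),

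$$\int_Q\sum_{k\ge1}k^{-2}\nu^{-k}\log\frac1{|f_k(x)|}\,dx<\infty.$$

The integrand is therefore finite almost everywhere. For almost every $X_0\in\varphi(Q)$ we obtain $\log(1/\delta(X_k))=O(k^2\nu^k)$. Together with (i), this proves (ii). □

## 3. EXAMPLES

We first apply the results to tracking, and then give three examples that show their limits. In those three examples $A=\Lambda$.

*Tracking.* Let $A$ have a simple spectrum, and let $X_0$ be an orthogonal eigenvector matrix of an earlier symmetric matrix $A-\Delta$. List both spectra in increasing order. Weyl's inequality gives $\tau\le2\|\Delta\|_2/\gamma$. If $\|\Delta\|_2\le\gamma/500$, a single sweep therefore achieves

$$\delta(X_1)\le100\,\big(2.04\,\|\Delta\|_2/\gamma\big)^5<2\cdot10^{-10}$$

in every dimension.

*The exponent in (4) is optimal for $p\ge3$.* As in Step 2 of the last proof, it suffices to consider $n=p=3$. Let $X=e^{tT}$, where $T$ is skew-symmetric with $t_{21}=t_{32}=1$ and $t_{31}=0$. Then $\delta(X)=O(t)$. As $t\to0$, formula (6) gives $y_{21}\sim-t^3$ and $y_{31}=O(t^4)$. The first projection gives $u_{12}\sim t^3$ and $u_{32}\sim t$, so $\eta_2\sim(\lambda_3-\lambda_2)t^2$. By (6) and (12),

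$$\sigma(X)_{12}\sim\frac{\lambda_3-\lambda_2}{\lambda_2-\lambda_1}\,t^5.$$

Thus no higher exponent is valid uniformly for a single sweep, although the asymptotic order exceeds five.

*The radius has the correct scale.* Let $|\lambda_i-\lambda_j|=\gamma$ with $i<j$, and obtain $X_0$ from $I$ by rotating columns $i$ and $j$ through $\pi/4$. Then $\tau=1/\sqrt2$ and $r(x_i)=\pm x_j$. The next projection annihilates column $j$, and the algorithm breaks down. So Corollary 2.1 is optimal up to an absolute constant.

*Projecting only the next column gives no such gain.* The cheaper Algorithm 2.2 of [1] projects only the cyclically next column after each RQI step. Let $n\ge4$ and $\lambda_1\ne\lambda_3$, and obtain $X_0$ from $I$ by a small rotation of columns $1$ and $3$. These two columns are never projected against each other. Each follows the planar RQI, $\tan\phi\mapsto-\tan^3\phi$, and the order is exactly three.

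## 4. DISCUSSION

Projecting all columns after every RQI step raises the local order from three to at least five, and it allows multiple eigenvalues without having to detect them. When equal eigenvalues are adjacent, the typical asymptotic order depends only on the number of distinct eigenvalues.

The results are local and assume exact arithmetic. The constants $1/200$ and $100$ have not been optimised, and eigenvalues that are close but unequal make $\gamma$ small. If equal eigenvalues are not adjacent, Theorem 2.1 still applies, but we have not determined the exact order. The good global behaviour observed numerically in [1] is not explained by our analysis.
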